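\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\parskip=\medskipamount
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\allowdisplaybreaks[1]

\title[$K$-theory and Free Convolution]{On the $K$-theory of Free Convolution Semigroups and Free Brownian Motion in Several Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X$ denote a bounded self-adjoint tuple in a $C^*$-algebra with a faithful trace. Let $A_s$ be the $C^*$-algebra generated either by its free convolution power of order $1+s$ or by the free Brownian motion $X+\sqrt{s}S$. For every $s>0$, we express $K_*(A_s)$ through the homotopy groups of a sublevel set of one explicit function. For free Brownian motion we then prove that $K_*(A_s)\cong K_*(C^*(X))$ for all small $s$, provided that $X$ has spectral dimension greater than two. This is a heat decay condition on the relations satisfied by $X$. The number two is sharp, already for commuting tuples.
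\end{abstract}

\maketitle

\section{Introduction}

Let $A$ denote a unital $C^*$-algebra with a faithful tracial state $\tau$, generated by a self-adjoint tuple $X=(X_1,\dots,X_d)$. We consider two families of tuples $\{X(s)\}_{s>0}$.
\begin{enumerate}
\item[(P)] The \textit{free convolution semigroup} of Nica and Speicher \cite{NS}. Here $X(s)=(1+s)pXp$, where $p$ is a projection of trace $1/(1+s)$ free from $A$. In the corner with unit $p$, the law of $X(s)$ is the free convolution power of order $1+s$ of the law of $X$. We assume that $X$ is centered and nonzero. After a change of time this case includes bounded tracial free L\'evy processes.
\item[(B)] The \textit{free Brownian motion} $X(s)=X+\sqrt{s}S$, where $S$ is a standard semicircular $d$-tuple free from $A$.
\end{enumerate}
We write $A_s$ for the unital $C^*$-algebra generated by $X(s)$ and $\tau_s$ for its faithful trace.

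When $d=1$, $A_s$ is the algebra of continuous functions on the support of a measure. This support was described by Biane \cite{Bi} in case (B) and by Huang \cite{Hu} in case (P). Williams \cite{Wi} used Huang's description to prove that it moves continuously in the Hausdorff metric. When $d>1$, the algebra $A_s$ takes the place of the support, and its topology is recorded by $K_*(A_s)$. For instance, $\tau_s(K_0(A_s))$ is generated by the masses, for $\Tr\otimes\tau_s$, of the isolated parts of the spectra of self-adjoint matrix polynomials in $X(s)$. Our subject is the dependence of this topology on $s$.

A \textit{pencil} of size $n$ is a tuple $L=(b,a_1,\dots,a_d)$ of $n\times n$ matrices, not necessarily self-adjoint. We put $L(Y)=b\otimes1-\sum_i a_i\otimes Y_i$, and let $\Res(Y)$ be the set of pencils for which $L(Y)$ is invertible. In Section 2 we attach to $X$ a tuple $T$, a function $g$ and maps $H_s$, by the explicit formulas \eqref{hg} and \eqref{Hs}. In case (P), $T$ is the compression of $X$ to $L^2(A)\ominus\CC1$. In case (B) it is a multiple of $X$. Set $X(0)=X\oplus T$ and $A_0=C^*(X(0))$, so that $A_0=A$ in case (B). For $s\geq0$ let
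$$\Omega_s:=\{L\in\Res(X(0)):\ s\,g(L)<1\},$$
and let $\Omega_{s,n}$ be its part of size $n$. Our starting point extends the theorems of Biane, Huang and Williams to several variables.

\begin{theorem}\label{T1}
In both cases the following hold.
\begin{enumerate}
\item For $s>0$, $H_s$ is a homeomorphism of $\Omega_s$ onto $\Res(X(s))$.
\item For each self-adjoint matrix polynomial $P$, the spectrum of $P(X(s))$ is a locally Lipschitz function of $\sqrt s\in[0,\infty)$ in the Hausdorff metric.
\end{enumerate}
\end{theorem}

There are no evident homomorphisms between the algebras $A_s$. The sets $\Omega_s$ are nested, however, and they determine the $K$-theory.

\begin{theorem}\label{T2}
In both cases, for every $s\geq0$,
$$K_0(A_s)\cong\varinjlim_n\pi_1(\Omega_{s,n},1),\qquad K_1(A_s)\cong\varinjlim_n\pi_0(\Omega_{s,n}).$$
For $s'\leq s$, the inclusion $\Omega_s\subset\Omega_{s'}$ induces a homomorphism $\kappa_{s',s}:K_*(A_s)\to K_*(A_{s'})$ preserving $[1]$, and $K_*(A_{s'})=\varinjlim_{s\downarrow s'}K_*(A_s)$. Writing $\kappa_s=\kappa_{0,s}$, we have on $K_0(A_s)$
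$$\tau_s=\big((1+s)\tau-s\ind\big)\circ\kappa_s\ \text{ in case (P)},\qquad \tau_s=\tau\circ\kappa_s\ \text{ in case (B)}.$$
Here $\tau$ is evaluated on the summand $X$ of $X(0)$, and $\ind:K_0(A_0)\to\ZZ$ is a homomorphism independent of $s$.
\end{theorem}

The first trace formula extends to all spectral bands the formula of Belinschi and Bercovici \cite{BB} for the mass of an atom.

In one variable, noise of any strength can close infinitely many gaps. Our principal result is that above dimension two, small noise neither destroys nor creates any $K$-theory. The dimension in question (Definition \ref{dim}) is the rate of heat decay for the Laplacians attached to finitely many relations of $X$.

\begin{theorem}\label{T3}
Assume that $X$ has spectral dimension at least $\beta$ for some $\beta>2$. Then there is $s_0>0$ such that
$$\kappa_s:K_*\big(C^*(X+\sqrt sS)\big)\longrightarrow K_*\big(C^*(X)\big)$$
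is an isomorphism for all $0<s\leq s_0$. It preserves the unit class and the trace.
\end{theorem}

The hypothesis holds for generators of a finite dimensional algebra. It also holds, with the canonical traces, for the real and imaginary parts of the standard generators of a noncommutative torus of rank at least three, and of $C^*_r(\Gamma)$ for a finitely presented group $\Gamma$ with property (T). For commuting tuples we have the following more detailed statement.

\begin{theorem}\label{T4}
Consider case (B) for a commuting tuple whose joint law $\mu$ has compact support $E\subset\RR^d$.
\begin{enumerate}
\item If $\mu(B(y,r))\leq Cr^\beta$ for all balls, with $\beta>2$, then $\kappa_s:K_*(A_s)\to K^*(E)$ is an isomorphism for all small $s>0$.
\item If $\mu(B(y,r))\geq cr^2$ for some $c>0$ and all $y\in E$, $r\leq1$, then the image of $\kappa_s$ is finitely generated for every $s>0$.
\item For every compact polyhedron $E'\subset\RR^d$ of dimension at most two, there are a finitely supported $\mu$ and a time $s>0$ such that $K^*(E')$ is a direct summand of $K_*(A_s)$.
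\end{enumerate}
\end{theorem}

Thus, if $\mu$ is Ahlfors regular of dimension $\beta$ and $K^*(E)$ is not finitely generated, then $\kappa_s$ is an isomorphism for small $s$ if and only if $\beta>2$. Part (3) shows that new classes, including torsion classes, can appear at later times.

Theorem \ref{T1} is close to earlier work. Subordination for operator-valued convolution powers is developed in \cite{ABFN}. Invertibility criteria based on $L^2$ expansions appear in \cite{Le} and, for circular and semicircular perturbations, in \cite{BBCC,HH,CKMYZ}. Qualitative continuity of the spectra for $s>0$ can also be deduced from \cite{Sk}. We give a short direct proof, since we need the statement for all pencils at once.

The $K$-theory of the ambient free products is computed in \cite{PV,Ge,GU}, but those results do not determine the $K$-theory of the subalgebra $A_s$. Pencils were used to compute band masses in \cite{HST,AEK}. Free transport \cite{GS} identifies the $C^*$-algebra of a law analytically close to the semicircular law, and Brown \cite{Br} showed that property (T) can be detected after a small semicircular perturbation. We know of no earlier form of Theorems \ref{T2}--\ref{T4}.

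\section{Preliminaries}

We define a Hilbert space $\cH$, self-adjoint operators $T_i$ on it, and vectors $\xi_i\in\cH$. In case (P), $\cH=L^2(A)\ominus\CC1$, $T_i$ is the compression of $X_i$, and $\xi_i=X_i1$. In case (B), $\cH=L^2(A)\otimes\CC^d$, $T_i=X_i\otimes1$ and $\xi_i=1\otimes e_i$.

For a pencil $L=(b,a)$ let $L^*=(b^*,a_1^*,\dots,a_d^*)$, and put
$$\xi_a=\sum_ia_i\otimes\xi_i:\CC^n\to\CC^n\otimes\cH,\qquad \xi_a'=\sum_ia_i\otimes\xi_i^*.$$
For $L\in\Res(T)$ and $R=L(T)^{-1}$, define
\begin{equation}\label{hg}
h(L):=\xi_a'R\,\xi_a,\qquad \Phi_L(m):=\xi_a^*R^*(m\otimes1)R\,\xi_a\quad(m\in M_n(\CC)),
\end{equation}
and, with $\rho$ denoting spectral radius,
\begin{equation}\label{Hs}
g(L):=\max\{\rho(\Phi_L),\rho(\Phi_{L^*})\},\qquad H_s(L):=(b+s\,h(L),a).
\end{equation}
In case (P) with $d=n=a=1$, these are Huang's functions $g$ and $H_{1+s}$, as used in \cite{Wi}. The function $g$ is continuous. Since $\Phi_L$ is completely positive, $\|\Phi_L^k\|=\|\Phi_L^k(1)\|$, so $g(L\oplus L')=\max\{g(L),g(L')\}$. The map $H_s$ respects direct sums and fixes the constant pencils, meaning those with $a=0$.

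Let $\cF_+=\bigoplus_{k\geq1}\cH^{\otimes k}$. Operators on $\cH$ act on $\cF_+$ through the first tensor factor. Let $\ell(\xi)\psi=\xi\otimes\psi$, so that $\ell(\xi)^*$ vanishes on the first level, and put
$$T_i(s):=T_i+\sqrt s\,\big(\ell(\xi_i)+\ell(\xi_i)^*\big).$$
In case (B) we have $\cF_+=\cF\otimes\CC^d$, where
$$\cF=\bigoplus_{k\geq0}\cF_k,\qquad\cF_k=(L^2(A)\otimes\CC^d)^{\otimes k}\otimes L^2(A).$$
Here $\ell(\xi_i)=\ell_i\otimes1$ with $\ell_i\psi=1\otimes e_i\otimes\psi$. The space $\cF$ carries the standard representation of $C^*(A,S)$, with $S_i=\ell_i+\ell_i^*$ \cite{Sh}. Hence $X(s)\mapsto T(s)$ defines a faithful representation of $A_s$.

In case (P) we use the Fock model of Anshelevich and Mashburn \cite{AM}. We derive it in a way that also identifies $T(s)$.

\begin{proposition}\label{fock}
In case (P), let $s>0$ and $t=1+s$. Then $X(s)\mapsto T(s)$ defines a representation of $A_s$, and
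\begin{equation}\label{block}
X_i(s)\mapsto\begin{pmatrix}0&\sqrt t\,\xi_i^*\\ \sqrt t\,\xi_i&T_i(s)\end{pmatrix}
\end{equation}
defines a faithful representation on $\CC\oplus\cF_+$, in which $\tau_s$ is the vector state of $1\oplus0$.
\end{proposition}

\begin{proof}
Work in the $L^2$ space of the free product of $A$ and $C^*(1,p)$. Put $u=(tp-1)/\sqrt s$ and $e=\sqrt t\,p=(1+\sqrt s\,u)/\sqrt t$. Both are unit vectors, and $u$ is centered. Let $f$ be either $e$ or the normalization of $1-p$. By freeness,
$$\psi_1\otimes\dots\otimes\psi_k\mapsto e\psi_1u\psi_2u\cdots u\psi_kf$$
is a unitary from $\cF_+$ onto $pL^2p\ominus\CC e$ or $pL^2(1-p)$ respectively. Writing such a word as $e\psi_1w$, we have
$$X_i(s)\,e\psi_1w=e(T_i\psi_1)w+\sqrt s\,e\xi_iu\psi_1w+\langle\psi_1,\xi_i\rangle ew.$$
Moreover $eu=\sqrt s\,e$, $e^2=\sqrt t\,e$, $e(1-p)=0$ and $X_i(s)e=\sqrt t\,e\xi_ie$. So left multiplication by $X_i(s)$ is \eqref{block} on $pL^2p$, and is $T_i(s)$ on $pL^2(1-p)$.
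\end{proof}

Let $\mathcal S=\bigcup_n\mathcal S_n$ be a set of pencils which contains $1$ and is closed under direct sums. Using the maps $L\mapsto L\oplus1$, put
$$k_0(\mathcal S)=\varinjlim\pi_1(\mathcal S_n,1),\qquad k_1(\mathcal S)=\varinjlim\pi_0(\mathcal S_n).$$
For a unital complex Banach algebra $B$, the same limits formed with $GL_n(B)$ are $K_0(B)$ and $K_1(B)$, by Bott periodicity \cite{Bl}. The unit class is the loop $z\mapsto z$. A trace $\tau$ takes the value $\frac1{2\pi i}\oint(\Tr\otimes\tau)(f^{-1}df)$ on the class of a smooth loop $f$. The next proposition is Higman's linearization carried out in families, as in \cite{AB}.

\begin{proposition}\label{lin}
Let the tuple $Y$ generate $B$ as a unital Banach algebra, and let $\Res_B(Y)$ consist of the pencils with $L(Y)$ invertible over $B$. Then evaluation at $Y$ induces bijections $k_j(\Res_B(Y))\to K_j(B)$, $j=0,1$, which take direct sums to sums.
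\end{proposition}

\begin{proof}
We show that the relative homotopy sets of the evaluation map vanish in the limit. Let $f$ be a continuous map from a closed disc of any dimension to $GL_n(B)$, whose boundary values are lifted to a continuous family of pencils. We must deform these data, after stabilization, until the lift extends over the disc.

By a partition of unity and a straight line homotopy, we may assume that $f=P(Y)$. Here $P$ is a continuous family of matrix polynomials in $x_1,\dots,x_d$ of degree at most $k$, equal to the given pencils on the boundary. If $k\geq2$, write the part of degree $k$ as $\sum_ix_iP_i$. Let $x$ be the row $(x_i1_n)_i$ and $P_\bullet$ the column $(P_i)_i$. The polynomials
$$\begin{pmatrix}1&-\lambda x\\0&1\end{pmatrix}\begin{pmatrix}P&0\\0&1\end{pmatrix}\begin{pmatrix}1&0\\ \lambda P_\bullet&1\end{pmatrix},\qquad0\leq\lambda\leq1,$$
are invertible at $Y$. On the boundary they are pencils, since $P_\bullet=0$ there. At $\lambda=1$ the degree is at most $k-1$. Induction on $k$ finishes the proof.
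\end{proof}

Finally, we define spectral dimension. The algebraic tensor product $A\odot A^{op}$ acts on $A$-bimodules by $(y\otimes y')\#f=yfy'$. Matrices over it act on tuples, and we usually omit $\#$. Norms and adjoints of such matrices are taken over $A\otimes_{\min}A^{op}$.

Let $q=(q_1,\dots,q_m)$ be noncommutative polynomials with $q(X)=0$. With $\partial_i$ denoting the free difference quotients, put
$$\delta_0=(X_i\otimes1-1\otimes X_i)_i,\qquad\delta_1=(\partial_iq_j(X))_{j,i}.$$
These are matrices of sizes $d\times1$ and $m\times d$. Thus $\delta_0f=([X_i,f])_i$, and $\delta_1Z$ is the part of $q(X+Z)$ which is linear in $Z$. We have $\delta_1\delta_0=q(X)\otimes1-1\otimes q(X)=0$. Set
$$\Delta_0=\delta_0^*\delta_0,\qquad\Delta_1=\delta_0\delta_0^*+\delta_1^*\delta_1.$$
For a positive matrix $z$ over $A\otimes_{\min}A^{op}$, let $\mathsf t(z)$ be the largest of the norms $\|(\id\otimes\tau)z_{jj}\|$ and $\|(\tau\otimes\id)z_{jj}\|$.

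\begin{definition}\label{dim}
The tuple $X$ has \textit{spectral dimension at least $\beta$} if, for some finite list of relations $q$,
$$\mathsf t(e^{-\theta\Delta_1})+\theta\,\mathsf t(\Delta_0e^{-\theta\Delta_0})=O(\theta^{-\beta/2})\qquad(\theta\to\infty).$$
\end{definition}

This is modeled on the Novikov--Shubin invariants \cite{Lu}. The list $q$ need not generate all the relations of $X$.

\section{Main Results}

The theorems will follow from five propositions. The first applies to both cases.

\begin{proposition}\label{res}
For $s>0$, $H_s$ is a homeomorphism from $\{L\in\Res(T):s\,g(L)<1\}$ onto $\Res(T(s))$. The compression of $H_s(L)(T(s))^{-1}$ to the first level is $L(T)^{-1}$.
\end{proposition}

\begin{proof}
Put $\ell_a=\sum a_i\otimes\ell(\xi_i)$ and $\ell_a'=\sum a_i\otimes\ell(\xi_i)^*$. Let $L\in\Res(T)$ and $R=L(T)^{-1}$. Since $\ell_a'R\ell_a=h(L)\otimes1$,
\begin{equation}\label{factor}
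H_s(L)(T(s))=(1-\sqrt s\,\ell_a'R)\,L(T)\,(1-\sqrt s\,R\ell_a).
\end{equation}
Also,
\begin{equation}\label{power}
((R\ell_a)^k)^*(R\ell_a)^k=\Phi_L^k(1)\otimes1,
\end{equation}
and $(\ell_a'R)^*$ is the operator $R\ell_a$ belonging to $L^*$. If $s\,g(L)<1$, the outer factors of \eqref{factor} are therefore inverted by their Neumann series. As $R\ell_a$ raises the level and $\ell_a'R$ lowers it, the compression of the inverse to the first level is $R$. Consequently $H_s(L)=(c,a)$ determines $R$ and $b=c-s\xi_a'R\xi_a$, and does so continuously.

It remains to prove surjectivity. Let $(c,a)\in\Res(T(s))$, and let $\Lambda$ be its value at $T(s)$. Let $R_k$ be the block of $\Lambda^{-1}$ from level $1$ to level $k$, and put $R=R_1$. Split off the last tensor factor to write $\cF_+=\cH\oplus(\cF_+\otimes\cH)$. The compression of $\Lambda$ to the second summand is $\Lambda\otimes1$, which is invertible. By the Schur complement formula, $R$ is invertible and
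$$R^{-1}=(c-s\xi_a'R\xi_a)\otimes1-\sum a_i\otimes T_i,\qquad R_{k+1}=\sqrt s\,(R_k\otimes1)\ell_aR.$$
The first identity says that $(c,a)=H_s(L)$ for a pencil with $L(T)^{-1}=R$. The second gives $R_{k+1}=(\sqrt s\,R\ell_a)^kR$ by induction. Since $R$ is onto,
\begin{equation}\label{sum}
\sum_k\|(\sqrt s\,R\ell_a)^k\psi\|^2<\infty
\end{equation}
for every $\psi$ in the first level. By \eqref{power}, the series of positive matrices $\sum s^k\Phi_L^k(1)$ converges. Hence $\|s^k\Phi_L^k\|<1$ for some $k$, and $s\rho(\Phi_L)<1$. The same argument for $\Lambda^*$ gives $s\rho(\Phi_{L^*})<1$.
\end{proof}

The next three propositions concern case (B). Here, with $R=L(X)^{-1}$, put
\begin{equation}\label{dual}
\eta(m)=\sum a_ima_i^*,\qquad\Psi(m)=(\id\otimes\tau)(RmR^*).
\end{equation}
Then $\Phi_{L^*}=\eta\circ\Psi$. Since $\tau$ is a trace, the dual of $\Phi_L$ with respect to $\Tr$ is $\Psi\circ\eta$. Thus $g(L)=\rho(\Phi_L)=\rho(\Psi\circ\eta)$.

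We replace $A_s$ by a non-self-adjoint algebra with the same $K$-theory. Let
$$U:=X+\sqrt s\,\ell,\qquad\ell=(\ell_1,\dots,\ell_d),$$
and let $B_s$ be the norm closed unital algebra of operators on $\cF$ generated by $U$. Compression to $\cF_0$ is a homomorphism $\pi:B_s\to A$ with $\pi(U)=X$. We use the following observation twice.

\noindent$(*)$\quad If a continuous path in $M_n(B_s)$ consists of invertible operators and meets $GL_n(B_s)$, then it lies in $GL_n(B_s)$.

\noindent Indeed, the set of parameters where it lies in $GL_n(B_s)$ is open, and it is closed by continuity of the operator inverse.

\begin{proposition}\label{tube}
In case (B), $\Res_{B_s}(U)=\Omega_s$ for every $s>0$.
\end{proposition}

\begin{proof}
If $L(U)$ is invertible over $B_s$, then $L(X)$ is invertible, by applying $\pi$. We have $L(U)=L(X)(1-\sqrt s\,R\ell_a)$. For $\psi\in\CC^n\otimes\cF_0$, the homogeneous components of $(1-\sqrt s\,R\ell_a)^{-1}\psi$ must be $(\sqrt s\,R\ell_a)^k\psi$. So \eqref{sum} holds, and $L\in\Omega_s$.

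Conversely, \eqref{power} shows that $L(U)$ is an invertible operator for every $L\in\Omega_s$. Fix such an $L$ and put $\tilde L=H_s(L)$. The pencils
$$\begin{pmatrix}(1-\lambda)\tilde L&i\lambda\\ i\lambda&(1-\lambda)\tilde L^*\end{pmatrix},\qquad0\leq\lambda\leq1,$$
belong to $\Res(X(s))$. This is clear for $\lambda=0$, and for $\lambda>0$ an exchange of the columns gives $i\lambda$ plus a self-adjoint operator. Applying $H_s^{-1}$, we obtain a path in $\Omega_s$ from $L\oplus H_s^{-1}(\tilde L^*)$ to an invertible constant pencil. By $(*)$, $L(U)$ is invertible over $B_s$.
\end{proof}

Our aim is to construct a section of $\pi$. This requires two norms. The algebra generated by $A$ and $\ell_1,\dots,\ell_d$, without adjoints or closure, is graded by the number of letters $\ell_i$. The map $f\mapsto f1$ identifies its part of degree $k$ with a dense subspace of $\cF_k$. We write $\|f\|_2$ for the resulting norm. For homogeneous $f$ put
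$$|f|:=\sup\{\|yf\|_2,\ \|fy\|_2:\ y\in A,\ \|y\|_2\leq1\}.$$
Multiplication of a homogeneous element by $f$, on either side, involves only the adjacent tensor factor. Hence $\|ff'\|_2$ and $\|f'f\|_2$ are at most $|f|\,\|f'\|_2$, and $|ff'|\leq|f|\,|f'|$. Extend $|\cdot|$ by summing over degrees, and let $\cT$ be the completion. This graded Banach algebra acts contractively on $\cF$. For a tuple we put $|f|=\max_j|f_j|$.

For a tuple $f=(f_j)$ in $\cT$ which is homogeneous of positive degree, define the \textit{bimodule norm}
$$\|f\|_b:=\sup\Big\{\Big\|\sum_jz_j\#f_j\Big\|_2:\ z_j\in A\odot A^{op},\ \sum_j\|z_j\|_{L^2(\tau\otimes\tau)}^2\leq1\Big\}.$$
Extend it to tuples without a term of degree zero by summing over degrees. We have $\|\ell\|_b=1$ and $|f|\leq\|f\|_b$, and $\|\cdot\|_b$ is lower semicontinuous with respect to $|\cdot|$. It follows that the tuples of a given length with $\|f\|_b<\infty$ form a Banach space.

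\begin{proposition}\label{norms}
Let $\|f\|_b<\infty$.
\begin{enumerate}
\item For $w\in\cT$, both $\|wf\|_b$ and $\|fw\|_b$ are at most $|w|\,\|f\|_b$.
\item For a matrix $z$ over $A\odot A^{op}$,
$$\|zf\|_b\leq\|z\|\,\|f\|_b,\qquad|zf|\leq\mathsf t(zz^*)^{1/2}\|f\|_b.$$
\item If $f$ is a $d$-tuple with $\|f\|_b\leq\sqrt s$ and $L\in\Omega_s$, then $L(X+f)$ is an invertible operator.
\end{enumerate}
\end{proposition}

\begin{proof}
For (1) and (2) we may assume that $f$ and $w$ are homogeneous. Tensoring the definition of $\|f\|_b$ with identity operators gives
\begin{equation}\label{amplify}
\Big\|\sum_{j,\alpha}\phi_{j\alpha}f_j\psi_{j\alpha}\Big\|_2^2\leq\|f\|_b^2\sum_j\Big\|\sum_\alpha\phi_{j\alpha}\otimes\psi_{j\alpha}\Big\|_2^2
\end{equation}
whenever the $\phi_{j\alpha}$ have a common degree and the $\psi_{j\alpha}$ have a common degree. The maps $y\mapsto yw$ and $y\mapsto wy$ have norm at most $|w|$ on $L^2(A)$. This proves (1).

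For (2), note that $z'(zf)=(z'z)f$ for a row $z'$, and $\|z'z\|_2\leq\|z'\|_2\|z\|$. If the only nonzero entry of $z'$ is $y\otimes1$ or $1\otimes y$, then
$$\|z'z\|_2^2=(\tau\otimes\tau)(z'zz^*z'^*)\leq\mathsf t(zz^*)\|y\|_2^2.$$

For (3), apply \eqref{amplify} to each homogeneous part of $f$ and add. This gives
$$\Big\|\sum y_{j\alpha}f_j\psi_\alpha\Big\|\leq\|f\|_b\Big\|\sum y_{j\alpha}\ell_j\psi_\alpha\Big\|\qquad(y_{j\alpha}\in A,\ \psi_\alpha\in\cF).$$
Put $f_a=\sum a_j\otimes f_j$. For every positive $m\in M_n(\CC)$ and $\psi\in\CC^n\otimes\cF$ we obtain
$$\|m^{1/2}Rf_a\psi\|\leq\sqrt s\,\|m^{1/2}R\ell_a\psi\|=\sqrt s\,\|\Phi_L(m)^{1/2}\psi\|.$$
By iteration, $\|(Rf_a)^k\|^2\leq s^k\|\Phi_L^k(1)\|$. Hence $L(X+f)=L(X)(1-Rf_a)$ is invertible.
\end{proof}

The next proposition is the main step. It recovers $X$ from $U$ up to similarity.

\begin{proposition}\label{flow}
Assume that $X$ has spectral dimension at least $\beta>2$. There is a constant $C$ such that, for all sufficiently small $\epsilon=\sqrt s$, there is an invertible $W=1+w\in\cT$, where $w$ has no term of degree zero, with
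$$W^{-1}X_iW\in B_s,\qquad|w|\leq C\epsilon,\qquad\|WUW^{-1}-X\|_b\leq C\epsilon.$$
\end{proposition}

\begin{proof}
Let $J(x)$ be a matrix over $\CC\langle x\rangle\odot\CC\langle x\rangle^{op}$ with $J(X)=\delta_1^*$, and consider the polynomial vector field
$$v(x):=-J(x)\#q(x).$$
We show that its trajectory starting at $U$ converges to a tuple similar to $X$. For commutator relations this is the matrix Yang--Mills flow. We fix a gauge by DeTurck's device \cite{De}, and use time-weighted norms in the manner of Kato \cite{Ka}. Constants depend only on $X$, $q$ and $\beta$.

\textit{Step 1: the equation.} Consider
\begin{equation}\label{ode}
Z'=v(X+Z)+[G,X+Z],\qquad G:=\delta_0^*Z,\qquad Z(0)=\epsilon\ell.
\end{equation}
Write $q(X+Z)=\delta_1Z+Q(Z)$. Since $[G,X]=-\delta_0G$, the equation becomes
$$Z'=-\Delta_1Z-\delta_1^*Q(Z)+N(Z),$$
where
$$N(Z)=[G,Z]-\big(J(X+Z)-J(X)\big)\#\big(\delta_1Z+Q(Z)\big).$$
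Let $DZ=(\delta_0^*Z,\delta_1Z)$, so that $D^*D=\Delta_1$. The entries of $Q$ and $N$ are finite sums of products of elements of $A$ and entries of $Z$ and $DZ$. Each product in $Q$ has at least two factors from $Z$ and none from $DZ$. Each product in $N$ has either one factor from $DZ$ and at least one from $Z$, or none from $DZ$ and at least three from $Z$. The integral form of \eqref{ode} is
\begin{equation}\label{duhamel}
Z(\theta)=e^{-\theta\Delta_1}\epsilon\ell+\int_0^\theta e^{-(\theta-u)\Delta_1}\big(N(Z(u))-\delta_1^*Q(Z(u))\big)\,du.
\end{equation}

\textit{Step 2: a global solution.} Put $\gamma=\min\{\beta,3\}/4\in(1/2,3/4]$ and $\omega_\alpha(\theta)=(1+\theta)^{-\alpha}$. Proposition \ref{norms}(2) extends to the exponentials below by summing their power series. Together with the spectral theorem and Definition \ref{dim}, it gives the following bounds, each up to a factor $C\|f\|_b$:
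$$\begin{array}{l|ccc}
&\|\cdot\|_b&\|D\,\cdot\|_b&|\cdot|\\ \hline
e^{-\theta\Delta_1}f&1&\omega_{1/2}&\omega_\gamma\\
e^{-\theta\Delta_1}\delta_1^*f&\omega_{1/2}&\omega_1&\omega_{\gamma+1/2}
\end{array}$$
The last entry follows by splitting the exponential into two equal factors.

On $\|\cdot\|_b$-continuous paths defined on $[0,\infty)$, use the complete norm
$$\|Z\|_\star:=\sup_{\theta\geq0}\max\Big\{\|Z(\theta)\|_b,\ \frac{\|DZ(\theta)\|_b}{\omega_{1/2}(\theta)},\ \frac{|Z(\theta)|}{\omega_\gamma(\theta)}\Big\}.$$
By Proposition \ref{norms}(1), a product is estimated by using $\|\cdot\|_b$ for one factor and $|\cdot|$ for the others. We use $\|\cdot\|_b$ for the factor from $DZ$ whenever there is one. Suppose that $\|Z\|_\star,\|\tilde Z\|_\star\leq r\leq1$. Since $2\gamma\geq\gamma+1/2$, we get
\begin{equation}\label{nonlin}
\begin{aligned}
\|Q(Z)-Q(\tilde Z)\|_b&\leq Cr\,\omega_\gamma\,\|Z-\tilde Z\|_\star,\\
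\|N(Z)-N(\tilde Z)\|_b&\leq Cr\,\omega_{\gamma+1/2}\,\|Z-\tilde Z\|_\star.
\end{aligned}
\end{equation}
Splitting each convolution integral at $\theta/2$ shows that
\begin{equation}\label{conv}
\begin{gathered}
\omega_\alpha*\omega_{\gamma+1/2}\leq C\omega_\alpha\quad(0\leq\alpha\leq\gamma+1/2),\\
\omega_{1/2}*\omega_\gamma\leq C,\qquad\omega_1*\omega_\gamma\leq C\omega_{1/2}.
\end{gathered}
\end{equation}
Here we have used $\gamma>1/2$, that is, $\beta>2$.

By the table, \eqref{nonlin} and \eqref{conv}, the right side of \eqref{duhamel} is a $Cr$-Lipschitz map on the ball $\|Z\|_\star\leq r$. Its value at $Z=0$ has norm at most $C_1\epsilon$. For small $\epsilon$ it is therefore a contraction of the ball of radius $2C_1\epsilon$. Its fixed point solves \eqref{ode} for all $\theta\geq0$, and
\begin{equation}\label{decay}
|Z|\leq C\epsilon\,\omega_\gamma,\qquad\|N(Z)\|_b\leq C\epsilon^2\omega_{\gamma+1/2}.
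\end{equation}

\textit{Step 3: removing the gauge.} From $\delta_1\delta_0=0$ we get $\delta_0^*e^{-\theta\Delta_1}=e^{-\theta\Delta_0}\delta_0^*$, and this operator annihilates the range of $\delta_1^*$. So the term containing $Q$ does not contribute to $G$:
\begin{equation}\label{gauge}
G(\theta)=e^{-\theta\Delta_0}\delta_0^*\epsilon\ell+\int_0^\theta e^{-(\theta-u)\Delta_0}\delta_0^*N(Z(u))\,du.
\end{equation}
For $z=e^{-\theta\Delta_0}\delta_0^*$ we have $zz^*=\Delta_0e^{-2\theta\Delta_0}$, so $\mathsf t(zz^*)^{1/2}\leq C\omega_{\gamma+1/2}$. By \eqref{conv} and \eqref{decay}, $|G|\leq C\epsilon\,\omega_{\gamma+1/2}$. In particular,
$$\int_0^\infty|G(\theta)|\,d\theta\leq C\epsilon.$$
The solution of $W'(\theta)=G(\theta)W(\theta)$, $W(0)=1$, thus stays within $C\epsilon$ of $1$ and converges in $\cT$. Call its limit $W=1+w$. Since $G$ has no term of degree zero, neither has $w$.

Put $U(\theta)=W(\theta)^{-1}(X+Z(\theta))W(\theta)$. Polynomials commute with similarities, so \eqref{ode} gives $U'(\theta)=v(U(\theta))$ and $U(0)=U$. This equation has local solutions in the closed subspace $B_s^d$, and its solutions among tuples of operators are unique. Hence $U(\theta)\in B_s^d$ for all $\theta$. Letting $\theta\to\infty$ and using \eqref{decay}, we conclude that $W^{-1}X_iW\in B_s$.

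\textit{Step 4: the bimodule estimate.} The tuple $\Xi(\theta)=W(\theta)XW(\theta)^{-1}-X$ solves
$$\Xi'=-\delta_0G+[G,\Xi],\qquad\Xi(0)=0.$$
This linear equation can also be solved in the norm $\|\cdot\|_b$, and the two solutions agree. The matrix
$$\int_0^\theta\delta_0e^{-u\Delta_0}\delta_0^*\,du=1-e^{-\theta\delta_0\delta_0^*}$$
has norm at most one. Integrating \eqref{gauge}, we therefore find
$$\Big\|\int_0^\theta\delta_0G\,du\Big\|_b\leq\epsilon+\int_0^\infty\|N(Z)\|_b\,du\leq C\epsilon.$$
It follows that $\|\Xi(\theta)\|_b\leq C\epsilon+2\int_0^\theta|G|\,\|\Xi\|_b\,du$. Gronwall's inequality gives $\|\Xi(\theta)\|_b\leq C\epsilon$ for all $\theta$. By lower semicontinuity, $\|WXW^{-1}-X\|_b\leq C\epsilon$. Adding $\epsilon W\ell W^{-1}$ gives the last assertion.
\end{proof}

We now check the hypothesis in the examples of the introduction.

\begin{proposition}\label{examples}
The following tuples have spectral dimension at least $\beta$.
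\begin{enumerate}
\item A commuting tuple whose law satisfies $\mu(B(y,r))\leq Cr^\beta$.
\item For $\beta=n$, the real and imaginary parts of the standard unitaries $u_1,\dots,u_n$ of a noncommutative torus, with the canonical trace.
\item For every $\beta$, the generators of a finite dimensional algebra. Likewise, the real and imaginary parts in $C_r^*(\Gamma)$ of the generators of a finitely presented group with property (T), with the canonical trace.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Use the relations $[x_i,x_j]$, $i<j$. We have $A\otimes A^{op}=C(E\times E)$, and $\delta_0$ is the function $\zeta=x-y$. Then $(\delta_1Z)_{ij}=\zeta_iZ_j-\zeta_jZ_i$, so $\Delta_0=|\zeta|^2$ and $\Delta_1=|\zeta|^21_d$. The claim follows from $\sup_y\int e^{-\theta|x-y|^2}d\mu(x)=O(\theta^{-\beta/2})$.

(2) Use the relations $u_ju_j^*=1$ and the commutation relations. Write the variations of $u_j$ and $u_j^*$ as $\phi_ju_j$ and $u_j^*\psi_j$. Up to a constant, this is a unitary change of variables over $A\odot A^{op}$. The unitaries $z_j=u_j\otimes u_j^*$ commute. Put $\zeta_j=z_j-1$. In the new variables $\delta_0=(\zeta,-\zeta)$, and the components of $\delta_1$ are, up to unitary factors, $\phi_j+\psi_j$ and $\zeta_i\phi_j-\zeta_j\phi_i$. So $\Delta_1$ is a matrix function of $z\in\mathbb T^n$, with quadratic form comparable to
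$$|\phi+\psi|^2+|\zeta\wedge\phi|^2+|\langle\phi-\psi,\zeta\rangle|^2\geq c|\zeta|^2(|\phi|^2+|\psi|^2).$$
Thus $e^{-\theta\Delta_1}\leq e^{-c'\theta|\zeta|^2}1_{2n}$ pointwise, and $\Delta_0=|\zeta|^2$. Undoing the change of variables replaces the diagonal entries of this bound by averages of its translates on $\mathbb T^n$. Either partial trace of a function of $z$ is its Haar integral, which here is $O(\theta^{-n/2})$.

(3) Let $q$ be a finite presentation of the algebra $A$, respectively $\CC\Gamma$. Suppose that $\Delta_1$ is not invertible. Then some representation of $A\otimes_{\min}A^{op}$ contains a nonzero tuple $Z$ with $\delta_1Z=0$ and $\delta_0^*Z=0$. The first equation says that $X_i\mapsto Z_i$ extends to a derivation of $A$, respectively $\CC\Gamma$. This derivation is inner. In the first case this holds by semisimplicity. In the second it holds because every cocycle of a property (T) group in a unitary representation is a coboundary \cite[Theorem 2.12.4]{BHV}. So $Z$ lies in the range of $\delta_0$, and $\delta_0^*Z=0$ forces $Z=0$, a contradiction. Hence $\Delta_1$ is invertible. The nonzero spectrum of $\Delta_0$ is contained in that of $\Delta_1$, so both terms in Definition \ref{dim} decay exponentially.
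\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
In case (B), part (1) is Proposition \ref{res}. In case (P), Proposition \ref{fock} gives $\Res(X(s))\subset\Res(T(s))$. So it suffices to consider pencils $H_s(L)$ with $L=(b,a)\in\Res(T)$ and $s\,g(L)<1$. By Proposition \ref{res}, the Schur complement of the lower corner of $H_s(L)(X(s))$ in the model \eqref{block} is
$$F(L):=b+s\,h(L)-(1+s)h(L)=b-h(L).$$
This is also the Schur complement of $L(T)$ in $L(X)$. Thus $H_s(L)(X(s))$ is invertible exactly when $L(X)$ is, which proves (1).

For (2), the faithful models of Section 2 act on a Hilbert space independent of $s$, and are Lipschitz in norm as functions of $\sqrt s$. At $s=0$ they generate a faithful representation of $A_0$. The Hausdorff distance between the spectra of two self-adjoint operators is at most the norm of their difference.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
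By Theorem \ref{T1} and Proposition \ref{lin}, the map $L\mapsto H_s(L)(X(s))$ induces bijections $k_*(\Omega_s)\to K_*(A_s)$. They take direct sums to sums, and the loop of constant pencils $z\mapsto z$ to $[1]$. Hence the inclusions induce homomorphisms preserving $[1]$. The set $\Omega_{s'}$ is the increasing union of the open sets $\Omega_s$ as $s\downarrow s'$. Each of its compact subsets lies in one of them, which proves the statement about the limit.

To compare traces, take a smooth loop $L$ in $\Omega_{s,n}$. In case (B), the loops $H_{s'}(L)(X+\sqrt{s'}S)$, $0\leq s'\leq s$, form a homotopy in $GL_n(C^*(A,S))$. So the trace is constant along them.

In case (P), let $\ind[L]$ be the winding number of $\det F(L)$. This defines a homomorphism on $k_0(\Omega_0)=K_0(A_0)$. Put $t=1+s$, $F=F(L)$ and $\Lambda=H_s(L)(X(s))$, and note that $H_s(L)=(tb-sF,a)$. In the model \eqref{block}, the first column of $\Lambda^{-1}$ has components $F^{-1}$ and $\sqrt t\,R\xi_aF^{-1}$ in levels zero and one. Therefore
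$$(\Tr\otimes\tau_s)(d\Lambda\,\Lambda^{-1})=t\Tr\Big(\Big(db-\sum_ida_i\,(1\otimes\xi_i^*)R\xi_a\Big)F^{-1}\Big)-s\Tr(dF\,F^{-1}).$$
The same computation at $s=0$ shows that the coefficient of $t$ is the form $(\Tr\otimes\tau)(dL(X)\,L(X)^{-1})$. Integration around the loop gives the formula.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Propositions \ref{lin} and \ref{tube} identify $K_*(B_s)$ with $k_*(\Omega_s)$, and hence with $K_*(A_s)$. Under this identification $\kappa_s$ is $\pi_*$. Take $W=1+w$ from Proposition \ref{flow}. Then $\sigma(y)=W^{-1}yW$ is a bounded homomorphism $A\to B_s$ with $\pi\sigma=\id$. It remains to show that $\sigma_*\pi_*=\id$.

Put $V=\epsilon\ell$ and $Z=WUW^{-1}-X$, so that $\|Z\|_b\leq C\epsilon$. For $0\leq\lambda\leq1$ consider
$$U_\lambda:=(1-\lambda)\sigma(X)+\lambda U=W^{-1}(X+\lambda Z)W\in B_s^d.$$
Let $W_\lambda=1+\lambda w$. The identity $(X+Z)W=W(X+V)$ reads $[X,w]=WV-ZW$. It follows that $W_\lambda^{-1}(X+\lambda Z)W_\lambda=X+V_\lambda$, where
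$$V_\lambda=\lambda V+\lambda(1-\lambda)W_\lambda^{-1}(wV-Zw).$$
By Proposition \ref{norms}(1), for small $\epsilon$,
$$\|V_\lambda\|_b\leq\lambda\epsilon+C\lambda(1-\lambda)\epsilon^2\leq\lambda(2-\lambda)\epsilon\leq\epsilon=\sqrt s.$$
The tuple $U_\lambda$ is similar to $X+V_\lambda$. By Proposition \ref{norms}(3), $L(U_\lambda)$ is therefore an invertible operator for all $L\in\Omega_s$ and all $\lambda$. By $(*)$ and Proposition \ref{tube}, it is invertible over $B_s$.

Every class in $K_*(B_s)$ is represented by $L(U)$, where $L$ is a point or a based loop of $\Omega_s$. The homotopy $L(U_\lambda)$ joins this representative to $L(\sigma(X))=\sigma\pi(L(U))$. Thus $\pi_*$ is an isomorphism. The unit class and the trace are preserved by Theorem \ref{T2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Part (1) follows from Theorem \ref{T3} and Proposition \ref{examples}. For the other parts, put
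$$I_\mu(y):=\int\frac{d\mu(x)}{|x-y|^2},\qquad y\in\RR^d.$$
We claim that
\begin{equation}\label{potential}
L\in\Omega_s,\quad I_\mu(y)>1/s\quad\Longrightarrow\quad L(y)\text{ is an invertible matrix.}
\end{equation}
Suppose that $L(y)\psi=0$ with $\psi\neq0$. For $x\in E$ we then have $\psi=\sum_i(y_i-x_i)L(x)^{-1}a_i\psi$. In the notation \eqref{dual}, the Cauchy--Schwarz inequality gives
$$\psi\psi^*\leq|x-y|^2L(x)^{-1}\eta(\psi\psi^*)(L(x)^{-1})^*.$$
Dividing by $|x-y|^2$ and integrating, we get $\Psi\circ\eta(\psi\psi^*)\geq I_\mu(y)\psi\psi^*$. Hence $g(L)\geq I_\mu(y)$, which proves \eqref{potential}.

Under the hypothesis of (2), $I_\mu=\infty$ on $E$. Since $I_\mu$ is lower semicontinuous, there is a compact polyhedron $\tilde E\supset E$ on which $I_\mu>1/s$. By \eqref{potential}, every pencil in $\Omega_s$ is invertible on $\tilde E$. Proposition \ref{lin}, applied to $C(\tilde E)$, shows that $\kappa_s$ factors through the finitely generated group $K^*(\tilde E)$.

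For (3), let $\nu$ be the normalized sum of the Lebesgue measures on the simplices of $E'$. Then $I_\nu=\infty$ on $E'$. The abelian groups $K^j(E')$ are finitely presented. By Proposition \ref{lin} we may represent their generators by pencils, or loops of pencils, invertible on $E'$. We represent their relations by homotopies between direct sums of these. Altogether this uses a compact set $\mathcal C$ of pencils. Choose $s>0$ so that $s\,g<1$ on $\mathcal C$, where $g$ is computed from $\nu$.

Let $\mu$ be a finitely supported probability measure on $E'$, weakly close to $\nu$. The coefficients of $\Phi_L$ are integrals of functions continuous on $\mathcal C\times E'$. So $\mathcal C$ lies in the set $\Omega_s$ belonging to $\mu$, and we obtain a homomorphism $K^*(E')\to k_*(\Omega_s)$.

By compactness, there is $r>0$ with $\int(|x-y|^2+r)^{-1}d\nu(x)>1/s$ for all $y\in E'$. The same then holds for $\mu$ close to $\nu$, so $I_\mu>1/s$ on $E'$. By \eqref{potential}, evaluation on $E'$ defines a homomorphism $k_*(\Omega_s)\to K^*(E')$. It is a left inverse to the preceding one, and the theorem follows.
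\end{proof}

\section{Conclusion}

No regularity of the support is needed in Theorem \ref{T4}(1). If $E_0\subset\RR^k$ is compact and nonempty, the product of a fully supported probability measure on $E_0$ with Lebesgue measure on $[0,1]^3$ satisfies the hypothesis. So $K^*(E_0)$ is the $K$-theory of $C^*(X+\sqrt sS)$ on a whole interval of times. By the constructions in \cite[\S23.10]{Bl}, every pair $(\ZZ\oplus G_0,G_1)$ with $G_0,G_1$ countable abelian groups arises in this way.

The transition at dimension two can be seen in ordinary spectra. Consider the Cantor set in $\RR^3$ built from the eight corners of a cube with ratio $r<1/2$, with its natural measure. If $r\leq8^{-1/2}$, then for each $s>0$ there is an integer $k$ such that all band masses of all self-adjoint matrix polynomials in $X+\sqrt sS$ are multiples of $2^{-k}$. If $r>8^{-1/2}$, these masses generate all of $\ZZ[1/2]$ for small $s$.

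We have not determined the best value of $s_0$ in Theorem \ref{T3}, nor whether the algebras $A_s$, $0<s\leq s_0$, are mutually isomorphic. In case (P), Theorem \ref{T2} identifies the limit of $K_*(A_s)$ as $s\downarrow0$, but we do not know when that limit is attained at a positive time.

\end{document}
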